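\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\operatorname{avg}_i}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vd}{v_{\mathrm{dict}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Impossibility Results for Anonymous\\ Strategy-Proof Voting with i.i.d.~Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an anonymous randomized voting rule on $m\ge3$ candidates that is strategy-proof with respect to all i.i.d.~beliefs. Leung, Lui and Pass, strengthening a theorem of McLennan, showed that if such a rule satisfies $\eps$-super-weak unanimity, then each selection probability is within $O(m\eps)$ of its value under random dictatorship. We improve this bound to $(2+\frac1{m-2})\eps$ in total variation distance. For every $m$, no smaller constant works for all numbers of voters. We then remove the unanimity assumption. For $m\ge4$ and $\eps\le1/16$, the same bound holds if the rule is merely $\eps$-onto, meaning that each candidate wins with probability at least $1-\eps$ at some profile. Four candidates are necessary for this. With three candidates, for every $\eps>0$ and all sufficiently large electorates, there is an $\eps$-onto rule of the above kind at distance at least $1/2$ from random dictatorship.
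\end{abstract}

\section{Introduction}

A voting rule is \emph{strategy-proof} if a voter never gains by misreporting her preferences. By the Gibbard--Satterthwaite theorem \cite{Gib73,Sat75}, a deterministic strategy-proof rule on three or more candidates is a dictatorship as soon as it is \emph{onto}, that is, as soon as every candidate can win. Gibbard \cite{Gib77} characterized the randomized strategy-proof rules, and the Pareto efficient ones among them are the mixtures of dictatorships.

In a large election it is natural to ask for less, namely that honesty be optimal for a voter who regards the other ballots as independent and identically distributed (i.i.d.). McLennan \cite{McL11} proved that, with at least three candidates, the only anonymous Pareto efficient rule that is strategy-proof with respect to all i.i.d.~beliefs is \emph{random dictatorship}, which elects the top choice of a uniformly random voter. Leung, Lui and Pass \cite{LLP15} replaced Pareto efficiency by \emph{$\eps$-super-weak unanimity}: each candidate wins with probability at least $1-\eps$ at some profile where all voters rank it first. They concluded that every selection probability is within $O(\eps)$ of its value under random dictatorship. They treat the number $m$ of candidates as a constant, and their proof gives $O(m\eps)$.

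This leaves two questions. The first is whether the error really grows with $m$. The second is whether any form of unanimity is needed, since the Gibbard--Satterthwaite theorem asks only that the rule be onto. Call a rule \emph{$\eps$-onto} if each candidate wins with probability at least $1-\eps$ at some profile, with no restriction on that profile. For a fully strategy-proof rule this is equivalent to $\eps$-super-weak unanimity, because raising a candidate never hurts it. Under i.i.d.~beliefs, monotonicity is guaranteed only in expectation, and the two conditions differ. We answer both questions.

\begin{theorem}[Informal]
Let $v$ be an anonymous rule that is strategy-proof with respect to all i.i.d.~beliefs. If $m\ge4$ and $v$ is $\eps$-onto with $\eps\le1/16$, then at every profile $v$ is within total variation distance $(2+\frac1{m-2})\eps$ of random dictatorship. Under $\eps$-super-weak unanimity, this bound holds for all $m\ge3$ and all $\eps$. In both cases the constant is the best one that is independent of the number of voters.
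\end{theorem}

The threshold of four candidates, rather than the usual three, is necessary. For three candidates, any $\eps>0$, and sufficiently many voters, we construct an anonymous $\eps$-onto rule that is strategy-proof with respect to all i.i.d.~beliefs and elects a unanimous favorite with probability only $1/2$.

The closest later result that we know of is due to Brandt, Lederer and Romen \cite{BLR22}. They show that a strategy-proof rule that gives each Pareto dominated candidate probability at most $\beta$ is a mixture in which dictatorships have total weight at least $1-m\beta$. Their theorem does not need anonymity, but it assumes full strategy-proofness and an efficiency condition. Karmokar and Roy \cite{KR20} study exactly unanimous rules under generic priors, and Halpern, Li and Procaccia \cite{HLP23} obtain positive results under correlated beliefs.

\section{Preliminaries}

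There are $n$ voters and a set $\C$ of $m\ge3$ candidates. An \emph{ordering} is a strict total order on $\C$, and a \emph{profile} $\bP=(P_1,\dots,P_n)$ lists one ordering per voter. A \emph{voting rule} $v$ assigns to each profile a distribution $v(\bP)$ on $\C$. We write $v(x,\bP)$ and $v(B,\bP)$ for the probabilities of a candidate $x$ and of a set $B\subseteq\C$. The rule is \emph{anonymous} if it is invariant under permutations of the voters.

We abbreviate $\frac1n\sum_{i=1}^n$ to $\avg$ and write $e_x$ for the point mass at $x$. For a profile $\bP$, let $U_i(x)$ be the set of candidates that voter $i$ ranks above $x$, and let $n_{xy}(\bP)$ be the number of voters who rank $x$ above $y$. Let $t_B$ be the fraction of voters whose top choice lies in $B$, and put $t_x=t_{\{x\}}$. \emph{Random dictatorship} is the rule $\vd(x,\bP)=t_x$.

\begin{definition}[Distance]
The distance between two rules is their largest total variation distance at a profile:
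\[
\dist(v,v')=\max_{\bP}\tfrac12\|v(\bP)-v'(\bP)\|_1=\max_{\bP}\max_{B\subseteq\C}\bigl(v'(B,\bP)-v(B,\bP)\bigr).
\]
\end{definition}

This is at least $\max_{x,\bP}|v(x,\bP)-v'(x,\bP)|$, the quantity bounded in \cite{LLP15}.

\subsection{Strategy-Proofness with respect to i.i.d.~Beliefs}

A utility function $u:\C\to[0,1]$ is \emph{consistent} with an ordering if it gives higher-ranked candidates strictly larger values. We extend $u$ to distributions by taking expectations. The following terminology is McLennan's.

\begin{definition}[Weakly strategy-proof]
A rule $v$ is \emph{weakly strategy-proof} if, for every voter $i$, all orderings $R,R'$, every $u$ consistent with $R$, and every distribution $\phi$ on orderings,
\[
\E\bigl[u(v(\bP_{-i},R))\bigr]\ge\E\bigl[u(v(\bP_{-i},R'))\bigr],\qquad\text{where }\bP_{-i}\sim\phi^{n-1}.
\]
It is \emph{strategy-proof} if the inequality holds for every fixed $\bP_{-i}$.
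\end{definition}

\section{Impossibility for Nearly Onto Voting Rules}

We first define the assumption of \cite{LLP15} and the weaker assumption that will replace it.

\begin{definition}[$\eps$-super-weak unanimity]
A rule $v$ satisfies \emph{$\eps$-super-weak unanimity} if for each $x\in\C$ some profile $\bP$ with $t_x=1$ has $v(x,\bP)\ge1-\eps$.
\end{definition}

\begin{definition}[$\eps$-onto]
A candidate $x$ is \emph{$\eps$-attainable} if some profile $\bP$ has $v(x,\bP)\ge1-\eps$. Such a profile is a \emph{witness} for $x$. The rule is \emph{$\eps$-onto} if every candidate is $\eps$-attainable.
\end{definition}

Put $K_m=2+\frac1{m-2}$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $v$ be an anonymous, weakly strategy-proof rule on $m\ge3$ candidates, and let $\eps\ge0$. Then
\[
\dist(v,\vd)\le K_m\,\eps
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $v$ satisfies $\eps$-super-weak unanimity;
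\item[(b)] $m\ge4$, $\eps\le1/16$, and $v$ is $\eps$-onto;
\item[(c)] $m=3$, $\eps\le1/12$, $v$ is $\eps$-onto, and $v$ satisfies $\eta$-super-weak unanimity for some $\eta<(1-\eps)/2$.
\end{enumerate}
Moreover, if $m\ge4$ and $v$ is $\eps$-onto, then $\dist(v,\vd)\le10\eps$ with no restriction on $\eps$.
\end{theorem}

Part (a) sharpens the theorem of \cite{LLP15}, and part (b) removes its unanimity assumption. Section~\ref{sec:optimal} shows that $K_m$ is optimal in all three parts, and that (c) becomes false for small $\eps>0$ if $\eta=1/2$ is allowed. We make no claim that the thresholds $1/16$ and $1/12$ are optimal.

The Gibbard--Satterthwaite theorem also has a version for rules that are not onto but have at least three possible winners. Our proof gives an analogue of that version.

\begin{theorem}\label{thm:range}
Let $v$ be an anonymous, weakly strategy-proof rule with at least four $\eps$-attainable candidates. Then there is a strategy-proof one-voter rule $f$ such that $v$ is within distance $16\eps$ of the rule $\bP\mapsto\avg f(P_i)$.
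\end{theorem}

The proof has four steps. First, we write $v$ as an average of one-voter terms, described by a submodular function, plus transfers of probability between pairs of candidates. Second, we bound the transfers using only the nonnegativity of probabilities, which gives (a). Third, we combine the witnesses of four candidates so that all transfers cancel, and deduce $4\eps$-super-weak unanimity. Finally, we feed the witnesses back into the second step to remove the factor $4$.

For the rest of this section, $v$ is anonymous and weakly strategy-proof. The one outside result used here is that $v$ is pairwise responsive and pairwise isolated. This is due to McLennan \cite{McL11}, building on Gibbard \cite{Gib77}; see also \cite[Lemma~10]{LLP15}. Combined with anonymity, it reads as follows.

\begin{lemma}[\cite{McL11}]\label{lem:local}
Suppose a voter reports an ordering $R$ with $y$ directly above $x$, and then swaps these two candidates. The outcome changes by $\mu_{xy}(R,j)(e_x-e_y)$, where the real number $\mu_{xy}(R,j)$ depends only on $x,y,R$ and the number $j$ of other voters who rank $x$ above $y$.
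\end{lemma}

For a set function $F$ and $x\notin U$, write $F(x\mid U)=F(U\cup\{x\})-F(U)$. We omit braces around singletons. The next lemma is a signed counterpart of the decompositions of strategy-proof rules by Gibbard \cite{Gib77} and Barber\`a \cite{Bar79}. Its one-voter terms are the greedy vectors of a submodular function, in the sense of Edmonds \cite{Edm70}.

\begin{lemma}\label{lem:decomp}
There are functions $F:2^{\C}\to[0,1]$ and $g_{xy}:\{0,\dots,n\}\to\mathbb R$, for $x\ne y$, such that
\begin{equation}\label{eq:decomp}
v(x,\bP)=\avg F(x\mid U_i(x))+\sum_{y\ne x}g_{xy}(n_{xy}(\bP))
\end{equation}
for all $x$ and $\bP$. Here $F(\emptyset)=0$, $F(\C)=1$, and $F(x\mid U)$ is nonnegative and nonincreasing in $U$. Also $g_{xy}(0)=g_{xy}(n)=0$ and $g_{yx}(n-k)=-g_{xy}(k)$.
\end{lemma}

\begin{proof}
Let $f(R)=v(R,\dots,R)$. For each unordered pair of candidates, fix an orientation $(x,y)$ and write $\mu=\mu_{xy}$.

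Let $R$ and $\tilde R$ both have $y$ directly above $x$. Suppose two voters report $R$ and $\tilde R$, and $j$ of the remaining voters rank $x$ above $y$. Performing the two swaps in either order gives
\[
\mu(R,j)+\mu(\tilde R,j+1)=\mu(\tilde R,j)+\mu(R,j+1)\qquad(0\le j\le n-2).
\]
So $\mu(R,j)-\mu(\tilde R,j)$ does not depend on $j$. With $\bar\mu(R)=\frac1n\sum_{j=0}^{n-1}\mu(R,j)$, it follows that $h(j)=\mu(R,j)-\bar\mu(R)$ does not depend on $R$. Define $g_{xy}(k)=\sum_{j<k}h(j)$ and $g_{yx}(n-k)=-g_{xy}(k)$. Both functions vanish at $0$ and $n$.

Let $R'$ be $R$ with $x$ and $y$ swapped. Changing all $n$ ballots one at a time gives $f(R')-f(R)=n\bar\mu(R)(e_x-e_y)$. Hence
\begin{equation}\label{eq:vector}
v(\bP)=\avg f(P_i)+\sum_{\{x,y\}}g_{xy}(n_{xy}(\bP))\,(e_x-e_y),
\end{equation}
because the two sides agree when all ballots are equal and change by the same vector under every adjacent swap.

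Now take a voter whose true ordering is $R'$ and whose belief puts mass $p$ on $R'$ and $1-p$ on $R$. Weak strategy-proofness gives
\[
\sum_{j=0}^{n-1}\binom{n-1}{j}p^j(1-p)^{n-1-j}\mu(R,j)\ge0.
\]
Each binomial weight has integral $1/n$ over $p\in[0,1]$, so $\bar\mu(R)\ge0$.

Define $F(S)=f(S,R)$, where $R$ is any ordering that ranks $S$ above $\C\setminus S$. This is well defined, since adjacent swaps within $S$ or within its complement preserve the probability of $S$. If $U$ is the set above $x$ in $R$, then $f(x,R)=F(x\mid U)$. Thus $F(x\mid U)\ge0$, and \eqref{eq:vector} becomes \eqref{eq:decomp}. Finally, $\bar\mu\ge0$ says that under $f$ the candidate raised by an adjacent swap does not lose probability. Therefore $F(x\mid U)\ge F(x\mid U\cup\{y\})$ for all distinct $x,y\notin U$.
\end{proof}

We write $g_{xy}(\bP)$ for $g_{xy}(n_{xy}(\bP))$, so that $g_{yx}(\bP)=-g_{xy}(\bP)$. Three consequences of Lemma~\ref{lem:decomp} will be used repeatedly.

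First, $v(x,\bP)=F(x)$ whenever $t_x=1$. So $\eta$-super-weak unanimity means exactly that $F(x)\ge1-\eta$ for all $x$.

Second, any sets $Z_1,\dots,Z_n\subseteq\C\setminus\{x\}$ occur as the sets $U_i(x)$ in some profile. Probabilities are nonnegative, so
\begin{equation}\label{eq:nonneg}
\avg F(x\mid Z_i)+\sum_{y\ne x}g_{xy}\bigl(|\{i:y\notin Z_i\}|\bigr)\ge0.
\end{equation}

Third, let $x_1,\dots,x_k$ be a list of distinct candidates, and suppose that each $Z_j\subseteq\C\setminus\{x_j\}$ contains $x_1,\dots,x_{j-1}$. Telescoping gives the \emph{chain inequality}
\begin{equation}\label{eq:chain}
\sum_{j=1}^kF(x_j\mid Z_j)\le F(\{x_1,\dots,x_k\})\le1.
\end{equation}
When a set appears in such a list, its members are listed in any order.

We next bound selection probabilities from below. As in \cite[Lemma~12]{LLP15}, the idea is to compare a profile with one in which some candidates have been raised on every ballot. We allow for correction terms, which will be needed only in the last step of the proof. Call a family of real numbers $(\sigma_{ba})_{b\ne a}$ \emph{admissible} if
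\begin{equation}\label{eq:adm}
\sum_{x\notin S\cup\{a\}}g_{ax}(\bP)\ge\sigma_{ba}-\avg F(a\mid U_i(a)\cup S)
\end{equation}
for all profiles $\bP$ and all $a,b,S$ with $b\in S\subseteq\C\setminus\{a\}$. The zero family is admissible, by \eqref{eq:nonneg} with $Z_i=U_i(a)\cup S$. For distinct $a,b$, put
\[
I(a,b)=F(a)-F(a\mid b)=F(a)+F(b)-F(\{a,b\}).
\]
This is symmetric in $a,b$ and lies in $[0,1]$.

\begin{lemma}\label{lem:lower}
Let $\sigma$ be admissible and let $\bP$ be a profile. For every candidate $a$,
\begin{equation}\label{eq:single}
v(a,\bP)\ge t_aF(a)-\frac1{m-2}\sum_{b\ne a}\bigl(F(a\mid b)-\sigma_{ba}\bigr).
\end{equation}
For every $B\subseteq\C$ with $|B|\ge2$, there are distinct $a,b\in B$ such that
\begin{equation}\label{eq:set}
v(B,\bP)\ge t_B\,I(a,b)+\sigma_{ab}+\sigma_{ba}.
\end{equation}
\end{lemma}

\begin{proof}
Taking $S=\{b\}$ in \eqref{eq:adm} gives $\sum_{x\notin\{a,b\}}g_{ax}(\bP)\ge\sigma_{ba}-F(a\mid b)$. Sum this over $b\ne a$, and note that each $g_{ax}(\bP)$ is counted $m-2$ times. Since $\avg F(a\mid U_i(a))\ge t_aF(a)$, equation \eqref{eq:decomp} yields \eqref{eq:single}.

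For \eqref{eq:set}, choose distinct $a,b\in B$ minimizing $I(a,b)$. Transfers within $B$ cancel, so
\[
v(B,\bP)=\sum_{y\in B}\Bigl(\avg F(y\mid U_i(y))+\sum_{x\notin B}g_{yx}(\bP)\Bigr).
\]
Apply \eqref{eq:adm} to each $y\in B$ with $S=B\setminus\{y\}$. Use the correction $\sigma_{ba}$ for $y=a$, the correction $\sigma_{ab}$ for $y=b$, and the zero family for all other $y$. This gives
\[
v(B,\bP)\ge\sigma_{ab}+\sigma_{ba}+\avg\sum_{y\in B}\Bigl(F(y\mid U_i(y))-F\bigl(y\mid U_i(y)\cup(B\setminus\{y\})\bigr)\Bigr).
\]
Every summand is nonnegative. If $y$ is the top choice of voter $i$, the summand is $F(y)-F(y\mid B\setminus\{y\})$. This is at least $I(y,y')$ for any $y'\in B\setminus\{y\}$, and hence at least $I(a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We have $F(a)\ge1-\eps$ and $F(a\mid b)\le1-F(b)\le\eps$, so $I(a,b)\ge1-2\eps$. Apply Lemma~\ref{lem:lower} with $\sigma=0$. It gives $v(a,\bP)\ge t_a-\eps-\frac{m-1}{m-2}\eps=t_a-K_m\eps$ for every $a$, and $v(B,\bP)\ge t_B-2\eps$ whenever $|B|\ge2$.
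\end{proof}

We now turn to arbitrary witnesses. For each $\eps$-attainable $x$, fix a witness $\bP^x$. Let $V_i(x)$ be the set that voter $i$ ranks above $x$ in $\bP^x$, and let $\gamma_{xy}=g_{xy}(\bP^x)$. By \eqref{eq:decomp},
\begin{equation}\label{eq:witness}
\avg F(x\mid V_i(x))+\sum_{y\ne x}\gamma_{xy}\ge1-\eps.
\end{equation}
The key observation is that a single profile can force a candidate $y$ to pay several of the transfers $\gamma_{xy}$ at once, even though they come from different witnesses. Given a set $T$ of $\eps$-attainable candidates, define for each $y\in\C$
\[
W_i(y)=(\C\setminus\{y\})\setminus\{x\in T:y\in V_i(x)\}.
\]
Then $W_i(y)$ contains every candidate outside $T\cup\{y\}$. For $x\in T\setminus\{y\}$, exactly one of $y\in V_i(x)$ and $x\in W_i(y)$ holds.

Apply \eqref{eq:nonneg} to $y$ and the sets $W_i(y)$. A candidate $x\in T\setminus\{y\}$ contributes $g_{yx}(\bP^x)=-\gamma_{xy}$, and any other $x\ne y$ contributes $g_{yx}(0)=0$. Hence
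\begin{equation}\label{eq:pay}
\sum_{x\in T\setminus\{y\}}\gamma_{xy}\le\avg F(y\mid W_i(y)).
\end{equation}
Summing \eqref{eq:witness} over $x\in T$ and \eqref{eq:pay} over $y\in\C$ eliminates the transfers:
\begin{equation}\label{eq:total}
|T|(1-\eps)\le\avg M_i,\qquad\text{where }M_i=\sum_{x\in T}F(x\mid V_i(x))+\sum_{y\in\C}F(y\mid W_i(y)).
\end{equation}

\begin{lemma}\label{lem:four}
If $T$ is a set of four $\eps$-attainable candidates, then $F(a)\ge1-4\eps$ for every $a\in T$.
\end{lemma}

\begin{proof}
By \eqref{eq:total}, it suffices to prove $M_i\le3+F(a)$ for each $i$. Fix $i$ and drop it from the notation. Put
\[
D=\C\setminus T,\qquad p_x=F(x\mid V(x)),\qquad q_y=F(y\mid W(y)),\qquad Q=\sum_{y\in D}q_y.
\]
Then $M=\sum_{x\in T}(p_x+q_x)+Q$. We will set aside one of $p_a,q_a$, each of which is at most $F(a)$, and divide the remaining terms into three groups of sum at most $1$.

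For distinct $x,y\in T$, write $x\to y$ if $y\in V(x)$. Otherwise write $x\nrightarrow y$; in that case $x\in W(y)$. For distinct $x,y,z\in T$, the chain inequality gives the following bounds.
\begin{enumerate}
\item[(i)] $p_x+q_y\le F(\{x,y\})\le1$. Use the list $y,x$ if $x\to y$, and the list $x,y$ otherwise.
\item[(ii)] $p_x+p_y+q_z\le1$ if $x\to y$ and $x\to z$. Append $x$ to the list used for $p_y+q_z$.
\item[(iii)] $q_x+p_y+q_z\le1$ if $y\nrightarrow x$ and $z\nrightarrow x$. Again append $x$.
\item[(iv)] $q_y+Q\le1$. Use the list $D,y$.
\item[(v)] $p_x+q_y+Q\le1$ and $q_x+q_y+Q\le1$ if $x\nrightarrow y$. For the first, use the list $D\cap V(x),\,x,\,D\setminus V(x),\,y$. For the second, use $D,x,y$.
\end{enumerate}

\emph{Case 1: $x\to y$ and $x\to z$ for some distinct $x,y,z\in T$.} Let $w$ be the fourth member of $T$, and name $y,z$ so that $a\ne z$. If $a=y$, put $s=x$ and $s'=w$. Otherwise put $s=y$, and let $s'$ be the member of $\{x,w\}$ other than $a$. In both cases $T=\{a,s,s',z\}$ and $s\ne w$. At least one row of the following table applies, and each group in that row is at most $1$ by (i)--(v).
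\[
\begin{array}{l|lll|c}
\text{condition}&\multicolumn{3}{c|}{\text{groups}}&\text{set aside}\\ \hline
w\nrightarrow s& p_x+p_y+q_z\quad& p_w+q_s+Q\quad& p_z+q_{s'}& q_a\\
w\to s,\ w\to z& p_x+p_y+q_z& p_w+p_z+q_s& q_{s'}+Q& q_a\\
w\nrightarrow z,\ a\ne y& p_x+p_z+q_y& p_w+q_z+Q& p_y+q_{s'}& q_a\\
w\nrightarrow z,\ a=y& p_x+p_z+q_y& q_w+q_z+Q& p_w+q_x& p_a
\end{array}
\]

\emph{Case 2: each member of $T$ has at most one outgoing arrow.} Write $T=\{a,b,c,d\}$, where either both or neither of $b,c$ have an arrow to $a$. Set aside $p_a$.

If both do, then $b\nrightarrow d$, $c\nrightarrow d$ and $c\nrightarrow b$. Use the groups
\[
q_d+p_b+q_c,\qquad p_c+q_b+Q,\qquad p_d+q_a.
\]
If neither does, name $b,c$ so that $d\nrightarrow b$. Use the groups
\[
q_a+p_b+q_c,\qquad p_d+q_b+Q,\qquad p_c+q_d.
\]
In each case the three groups are bounded by (iii), (v) and (i), respectively.
\end{proof}

With three candidates, \eqref{eq:total} leaves a second possibility open. Theorem~\ref{thm:three} will show that it does occur.

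\begin{lemma}\label{lem:three}
Suppose $m=3$ and $v$ is $\eps$-onto. Then $F(x)\ge1-3\eps$ for all $x$, or $F(x)\le(1+\eps)/2$ for some $x$.
\end{lemma}

\begin{proof}
Let $\alpha=\sum_xF(x)-\sum_{\{x,y\}}F(\{x,y\})+1$. For any labeling $\C=\{x,y,z\}$,
\begin{equation}\label{eq:alpha}
\alpha=F(x)-F(x\mid y)-F(x\mid z)+F(x\mid\{y,z\})\le F(x).
\end{equation}
Put $H(S)=F(S)-\alpha\one[S\ne\emptyset]$, so that $F(x\mid U)=H(x\mid U)+\alpha\one[U=\emptyset]$. The alternating sum in \eqref{eq:alpha} vanishes for $H$. Therefore $H(x\mid U)=H(x)-\sum_{y\in U}\kappa_{xy}$, where $\kappa_{xy}=H(x)-H(x\mid y)$ is symmetric in $x,y$.

Take $T=\C$. For each ordered pair $(x,y)$, exactly one of $y\in V_i(x)$ and $x\in W_i(y)$ holds. So
\[
\sum_x\bigl(H(x\mid V_i(x))+H(x\mid W_i(x))\bigr)=2\sum_xH(x)-2\sum_{\{x,y\}}\kappa_{xy}=2H(\C)=2(1-\alpha).
\]
Thus $M_i=2(1-\alpha)+\alpha N_i$, where $N_i$ counts the empty sets among the six sets $V_i(x),W_i(x)$. For $x\ne y$, the sets $V_i(x)$ and $W_i(y)$ cannot both be empty. Pairing the six sets along a cycle on $\C$ shows that $N_i\le3$.

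If $\alpha\ge0$, then \eqref{eq:total} gives $3-3\eps\le2+\alpha$, and \eqref{eq:alpha} gives the first alternative. If $\alpha<0$, then \eqref{eq:total} gives $3-3\eps\le2-2\alpha$. Hence $\sum_xF(x)\le2+\alpha\le3(1+\eps)/2$, which gives the second.
\end{proof}

Combining Lemma~\ref{lem:four} directly with part (a) would lose a factor of $4$. The next lemma avoids this loss by showing that a fixed amount of unanimity is enough.

\begin{lemma}\label{lem:boot}
If $v$ is $\eps$-onto with $\eps\le1/4$ and satisfies $\frac14$-super-weak unanimity, then $\dist(v,\vd)\le K_m\eps$.
\end{lemma}

We prove it through two claims, both under its hypotheses. These hypotheses give
\begin{equation}\label{eq:quarter}
F(a)\ge\tfrac34,\qquad F(a\mid U)\le\tfrac14\ \text{ for }U\ne\emptyset,\qquad I(a,b)\ge\tfrac12.
\end{equation}
For distinct $a,b$, define
\[
\lambda_{a,i}=F(a)-F(a\mid V_i(a)),\qquad\lambda_a=\avg\lambda_{a,i},\qquad\delta_{ab}=\avg\one[b\in V_i(a)],
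\]
and
\[
\sigma_{ab}=\gamma_{ab}-\delta_{ab}I(a,b).
\]
Then $\lambda_a\ge0$, and \eqref{eq:witness} reads
\begin{equation}\label{eq:witness2}
F(a)-\lambda_a+\sum_{y\ne a}\gamma_{ay}\ge1-\eps.
\end{equation}

\begin{claim}\label{cl:adm}
The family $\sigma$ is admissible.
\end{claim}

\begin{proof}
Fix $\bP$ and $b\in S\subseteq\C\setminus\{a\}$. Let $Z_i$ be $U_i(a)\cup S$, with $b$ removed if $a\in V_i(b)$. Apply \eqref{eq:nonneg} to $a$ and these sets. Candidate $b$ contributes $-\gamma_{ba}$, the other members of $S$ contribute $0$, and each $x\notin S\cup\{a\}$ contributes $g_{ax}(\bP)$. Thus
\[
\sum_{x\notin S\cup\{a\}}g_{ax}(\bP)\ge\gamma_{ba}-\avg F(a\mid Z_i).
\]
Removing $b$ from a set $Z$ increases $F(a\mid Z)$ by at most $I(a,b)$. Indeed, the increase equals $I(a,b)$ if $Z=\{b\}$, and otherwise it is at most $1/4\le I(a,b)$ by \eqref{eq:quarter}. We removed $b$ for a fraction $\delta_{ba}$ of the voters, so \eqref{eq:adm} follows.
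\end{proof}

\begin{claim}\label{cl:pair}
For all distinct $a,b$,
\[
F(a\mid b)-\sigma_{ba}+\sum_{y\notin\{a,b\}}\gamma_{ay}\le\eps+\min\bigl\{\tfrac12\lambda_a,\ \lambda_a-\delta_{ab}I(a,b)\bigr\}.
\]
\end{claim}

\begin{proof}
For any $x$, apply \eqref{eq:set} with the zero family to $B=\C\setminus\{x\}$ and the profile $\bP^x$. This gives $\eps\ge t_B/2$, so at most a fraction $2\eps\le1/2$ of the voters have $V_i(x)\ne\emptyset$. We may therefore permute the voters in $\bP^b$ so that, for every $i$, at least one of $V_i(a),V_i(b)$ is empty. By anonymity the permuted profile is still a witness, and no quantity in the claim changes.

Take $T=\{a,b\}$, $D=\C\setminus T$, and $Q_i=\sum_{y\in D}F(y\mid W_i(y))$. By \eqref{eq:witness} for $b$, followed by \eqref{eq:pay} for each $y\in D$,
\begin{align*}
-\gamma_{ba}+\sum_{y\in D}\gamma_{ay}
&\le\eps-1+\avg F(b\mid V_i(b))+\sum_{y\in D}(\gamma_{ay}+\gamma_{by})\\
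&\le\eps-1+\avg\bigl(F(b\mid V_i(b))+Q_i\bigr).
\end{align*}
So the left side of the claim is at most $\eps+\avg r_i$, where
\[
r_i=F(a\mid b)+\one[a\in V_i(b)]\,I(a,b)+F(b\mid V_i(b))+Q_i-1.
\]
It suffices to show, for each $i$, that
\begin{equation}\label{eq:ri}
r_i\le\tfrac12\lambda_{a,i}\qquad\text{and}\qquad r_i\le\lambda_{a,i}-\one[b\in V_i(a)]\,I(a,b).
\end{equation}

\emph{Case 1: $V_i(a)=\emptyset$.} Both inequalities say that $r_i\le0$. There are three possibilities.
\begin{itemize}
\item If $V_i(b)=\emptyset$, then $r_i=F(b)+F(a\mid b)+Q_i-1$. Apply \eqref{eq:chain} to the list $b,a,D$.
\item If $a\in V_i(b)$, then $r_i=F(a)+F(b\mid V_i(b))+Q_i-1$. Apply \eqref{eq:chain} to the list $a,\,D\cap V_i(b),\,b,\,D\setminus V_i(b)$.
\item Otherwise, $F(a\mid b)$ and $F(b\mid V_i(b))$ are at most $1/4$, and the list $a,D$ gives $Q_i\le1-F(a)\le1/4$. So $r_i\le-1/4$.
\end{itemize}

\emph{Case 2: $V_i(a)\ne\emptyset$.} Then $V_i(b)=\emptyset$, and $\lambda_{a,i}\ge1/2$ by \eqref{eq:quarter}. Using the list $b,D$,
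\[
r_i=F(\{a,b\})+Q_i-1\le Q_i\le1-F(b)\le\tfrac14\le\tfrac12\lambda_{a,i}.
\]
This proves the first inequality in \eqref{eq:ri}, and also the second if $b\notin V_i(a)$. If $b\in V_i(a)$, the list $b,\,D\cap V_i(a),\,a,\,D\setminus V_i(a)$ gives $F(b)+F(a\mid V_i(a))+Q_i\le1$. Therefore
\[
r_i\le F(a\mid b)-F(a\mid V_i(a))=\lambda_{a,i}-I(a,b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boot}]
Fix $\bP$. By Claim~\ref{cl:adm}, Lemma~\ref{lem:lower} applies to $\sigma$. Substitute the first bound of Claim~\ref{cl:pair} into \eqref{eq:single}. Using $\frac{m-1}{2(m-2)}\le1$ and \eqref{eq:witness2}, we get
\begin{align*}
v(a,\bP)&\ge t_aF(a)+\sum_{y\ne a}\gamma_{ay}-\frac{m-1}{m-2}\Bigl(\eps+\frac{\lambda_a}2\Bigr)\\
&\ge t_aF(a)+1-F(a)-K_m\eps\ \ge\ t_a-K_m\eps.
\end{align*}
Next, the second bound of Claim~\ref{cl:pair} and \eqref{eq:witness2} give, for all distinct $a,b$,
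\begin{align*}
I(a,b)+\sigma_{ab}+\sigma_{ba}
&=F(a)+\gamma_{ab}-\delta_{ab}I(a,b)-\bigl(F(a\mid b)-\sigma_{ba}\bigr)\\
&\ge F(a)+\sum_{y\ne a}\gamma_{ay}-\lambda_a-\eps\ \ge\ 1-2\eps.
\end{align*}
For $|B|\ge2$, inequality \eqref{eq:set} now yields $v(B,\bP)\ge1-2\eps-(1-t_B)I(a,b)\ge t_B-2\eps$.
\end{proof}

Both theorems now follow.

\begin{proof}[Proof of the rest of Theorem~\ref{thm:main}]
If $m\ge4$ and $v$ is $\eps$-onto, Lemma~\ref{lem:four} shows that $v$ satisfies $4\eps$-super-weak unanimity. Part (a) then gives $\dist(v,\vd)\le4K_m\eps\le10\eps$. If also $\eps\le1/16$, Lemma~\ref{lem:boot} applies and gives (b).

In case (c), every $x$ has $F(x)\ge1-\eta>(1+\eps)/2$. Lemma~\ref{lem:three} therefore gives $F(x)\ge1-3\eps\ge3/4$ for all $x$, and Lemma~\ref{lem:boot} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Let $f(R)=v(R,\dots,R)$. If $S$ is a top segment of $R$, the chain inequality gives $f(S,R')\le F(S)=f(S,R)$ for every $R'$. A utility function consistent with $R$ is a nonnegative combination of indicators of such segments, so $f$ is strategy-proof.

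Let $G(\bP)=v(\bP)-\avg f(P_i)$. By Lemma~\ref{lem:four}, there are distinct $a,b,c$ with $F(a),F(b),F(c)\ge1-4\eps$. If one of them is ranked first by every voter, both distributions in the definition of $G$ give it probability at least $1-4\eps$. At such a profile, $\frac12\|G\|_1\le4\eps$.

Given any $\bP$, form four such profiles by moving candidates to the top of every ballot and leaving the order of the others unchanged. In $\bP^{(1)}$ move $a$, in $\bP^{(2)}$ move $b$, and in $\bP^{(3)}$ put $a$ first and $b$ second. In $\bP^{(4)}$ move all of $\C\setminus\{a,b\}$, in a common order that starts with $c$. A pair on which all voters agree contributes nothing to the sum in \eqref{eq:vector}. Comparing the contributions pair by pair gives
\[
G(\bP)=G(\bP^{(1)})+G(\bP^{(2)})-G(\bP^{(3)})+G(\bP^{(4)}).
\]
Hence $\frac12\|G(\bP)\|_1\le16\eps$.
\end{proof}

\section{Optimality of the Constant and of the Number of Candidates}\label{sec:optimal}

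We first show that $K_m$ cannot be replaced by a smaller constant independent of $n$, even for fully strategy-proof rules.

\begin{theorem}\label{thm:tight}
For all $m\ge3$, $n\ge2$ and $0\le\eps\le1/K_m$, there is an anonymous strategy-proof rule $v$ that satisfies $\eps$-super-weak unanimity and has $\dist(v,\vd)\ge(1-\frac1n)K_m\eps$.
\end{theorem}

\begin{proof}
Fix a candidate $a$. Let $v'$ elect a uniformly random voter's favorite in $\C\setminus\{a\}$. For $y\ne a$, let $w_y$ elect $a$ if all voters rank $a$ above $y$, and elect $y$ otherwise. These rules are anonymous and strategy-proof, and hence so is the mixture
\[
v=(1-K_m\eps)\,\vd+\eps\,v'+\frac{\eps}{m-2}\sum_{y\ne a}w_y.
\]
If all voters rank $a$ first, only $v'$ fails to elect $a$. If all voters rank some $b\ne a$ first, only the $m-2$ rules $w_y$ with $y\ne b$ fail to elect $b$. In both cases the favorite wins with probability $1-\eps$.

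Now let $n-1$ voters rank $a$ first and one voter rank $a$ last. Then $t_a=1-\frac1n$, while $v(a,\bP)=(1-K_m\eps)t_a$.
\end{proof}

Finally, we show that Theorem~\ref{thm:main}(b) has no analogue for three candidates. The rule below makes a large transfer at one exact value of a pairwise count, and offsets it by small opposite transfers at neighboring values. A voter with an i.i.d.~belief cannot predict the count precisely enough to exploit this.

\begin{theorem}\label{thm:three}
Let $m=3$ and $0<\eps\le1/2$. For all sufficiently large $n$, there is an anonymous, weakly strategy-proof, $\eps$-onto rule $v$ such that $v(x,\bP)=1/2$ whenever all voters rank $x$ first. In particular, $\dist(v,\vd)\ge1/2$.
\end{theorem}

\begin{proof}
Identify $\C$ with $\mathbb Z/3\mathbb Z$. Put
\[
\theta=\eps/4,\qquad\tau=\tfrac12-3\theta,\qquad L=\lceil1/\theta\rceil,\qquad k_0=\lfloor\theta n\rfloor,
\]
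and take $n$ large enough that $0<k_0<k_0+L<n$. Define $g(k_0)=\tau$, $g(k_0+j)=-\tau/L$ for $1\le j\le L$, and $g(k)=0$ otherwise.

Each ballot gives the scores $\frac12,\frac12-\theta,\theta$ to its first, second and third candidates. Consecutive scores differ by at least $\theta$. Let $s(x,\bP)$ be the average score of $x$, and define the anonymous rule
\[
v(x,\bP)=s(x,\bP)+g(n_{x,x+1}(\bP))-g(n_{x-1,x}(\bP)).
\]

\emph{The values are probabilities.} They sum to $1$. We always have $s(x,\bP)\ge\theta$ and $g\ge-\theta$, so $v(x,\bP)\ge0$ whenever $n_{x-1,x}(\bP)\ne k_0$. If $n_{x-1,x}(\bP)=k_0$, then at least $(1-\theta)n$ voters do not rank $x$ last. In that case
\[
s(x,\bP)\ge\theta+(1-\theta)(\tfrac12-2\theta)\ge\theta+\tau,
\]
and again $v(x,\bP)\ge0$.

\emph{Selection probabilities.} If all voters rank $x$ first, then $v(x,\bP)=1/2$, since $g(0)=g(n)=0$. Suppose instead that $k_0$ voters report the ordering $x,x+1,x-1$ and the rest report $x+1,x,x-1$. Then $v(x,\bP)\ge\frac12-\theta+\tau=1-\eps$. So $v$ is $\eps$-onto.

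\emph{Incentives.} Suppose a voter raises $x$ from directly below $x+1$ to directly above it. The third candidate is unaffected, and the probability moved from $x+1$ to $x$ is at least
\[
\theta/n+g(X+1)-g(X),
\]
where $X$ is the number of other voters who rank $x$ above $x+1$. Under an i.i.d.~belief, $X$ is binomial with parameters $n-1$ and some $p\in[0,1]$. We claim that, for fixed $\theta$,
\begin{equation}\label{eq:smooth}
\sup_{p\in[0,1]}\bigl|\E[g(X+1)-g(X)]\bigr|=O(n^{-3/2}).
\end{equation}

Let $b_k=\Pr[X=k]$ and $\beta_k=b_{k-1}-b_k$. The expectation equals
\[
\sum_kg(k)\beta_k=\frac{\tau}{L}\sum_{j=1}^L(\beta_{k_0}-\beta_{k_0+j}),
\]
so its absolute value is at most $\tau L\max_{k_0\le k<k_0+L}|b_{k-1}-2b_k+b_{k+1}|$.

If $p\notin[\theta/2,2\theta]$, then for large $n$ all the indices involved are at least $\theta n/3$ away from $\E X$. By Hoeffding's inequality, the maximum is exponentially small in $n$, uniformly in $p$.

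If $p\in[\theta/2,2\theta]$, use Fourier inversion. For $|\omega|\le\pi$ we have $|2\cos\omega-2|\le\omega^2$ and
\[
|1-p+pe^{\mathrm i\omega}|^2=1-2p(1-p)(1-\cos\omega)\le e^{-4p(1-p)\omega^2/\pi^2}.
\]
Since $p(1-p)\ge\theta/4$ in this range,
\[
|b_{k-1}-2b_k+b_{k+1}|\le\frac1{2\pi}\int_{-\pi}^{\pi}\omega^2e^{-(n-1)\theta\omega^2/(2\pi^2)}\,d\omega=O(n^{-3/2}).
\]
This proves \eqref{eq:smooth}.

For large $n$, the swap therefore moves a nonnegative amount of expected probability from $x+1$ to $x$, under every i.i.d.~belief. The reverse swap moves the same amount back. Every pair of candidates has the form $\{x,x+1\}$, so every adjacent swap moves expected probability only from the lowered candidate to the raised one. As in \cite{Gib77}, any report can be turned into the true ordering by adjacent swaps, each of which raises the truly preferred member of a pair. None of these swaps lowers expected utility, so $v$ is weakly strategy-proof.
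\end{proof}

The same rule shows that three attainable candidates do not suffice in Theorem~\ref{thm:range}. Suppose it is within distance $\Delta$ of a rule $\bP\mapsto\avg f(P_i)$. Profiles with identical ballots give $f(x,R)\le\frac12+\Delta$ for all $x$ and $R$. A witness then gives $1-\eps\le\frac12+2\Delta$, so $\Delta\ge\frac14-\frac\eps2$.

\end{document}
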